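\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\Hd}{\mathrm{H}}
\newcommand{\Tl}{\mathrm{T}}

\begin{document}

\title{A Classification of the Universal Block Schemes for Reducing Loaded Dice to Biased Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Bruck split the rolls of a loaded die into binary streams along a tree, so that any algorithm for biased coins turns the streams into perfect random bits. In this paper, we prove a converse. We determine all the memoryless maps from fixed-length blocks of rolls to binary streams that give perfect bits whichever binary algorithm is chosen for each stream. They are the acyclic cascades, and those that lose no entropy are the acyclic request networks. We also count the biased coins that an $m$-sided die requires. If such a map works for all dice, has block length $\ell$, and has at most $k\le m-1$ streams whose bias depends on the die, its least possible loss is $\frac{m-1-k}{2}\log_2\ell+O(1)$ bits per block. Even with finite memory, reaching the entropy of every die takes $m-1$ such streams.
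\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} this paper, we ask in what ways an algorithm that extracts perfect random bits from a biased coin can be used, as a black box, on a loaded die.

The first algorithm for a coin of unknown bias is due to von Neumann \cite{vN}. Elias \cite{Elias} and Peres \cite{Peres} reached the entropy of the coin, and both methods have direct extensions to dice \cite{Elias,Juels,PaeDice}. Zhou and Bruck \cite{ZB} found an extension that does not look inside the binary algorithm: they distribute the bits of each roll over the nodes of a tree and run the algorithm at every node. Pae \cite{PaeTree} showed that any binary tree on the faces will do, and he used trees on blocks of rolls to explain and generalize Peres's recursion \cite{PaeRec}. Garivier \cite{Garivier} recently used the same trees to carry finite-length bounds from coins to dice.

These works give sufficient conditions. They do not say whether there are schemes other than trees, or whether fewer than the $m-1$ coins of a tree could replace an $m$-sided die. We know of no earlier treatment of these questions. We call a rule that splits rolls into binary streams a \emph{front end}. It is \emph{universal} if the concatenated output is unbiased for every choice of one binary algorithm per stream. It is \emph{weakly universal} if this holds whenever all the streams use the same algorithm. Our results are as follows.

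\begin{enumerate}
\item A front end that acts on fixed-length blocks without memory is universal if and only if it is a \emph{cascade} (Theorem~\ref{thm:main}). In particular, its streams have an acyclic order, although none is assumed. It is moreover lossless if and only if it is an acyclic \emph{request network} (Theorem~\ref{thm:net}).
\item For blocks of one roll, the front ends that are weakly universal for all dice are exactly the sets of nodes of a tree (Theorem~\ref{thm:single}). This is the converse of the main theorem of \cite{PaeTree}, under the definition used there.
\item Among block front ends that are universal for all dice, allowing one more stream with a die-dependent bias saves $\frac12\log_2\ell+O(1)$ bits per block of length $\ell$, until the loss vanishes at $m-1$ such streams (Theorem~\ref{thm:loss}). With no such stream, we recover the known second-order term of Elias's algorithm; see Seroussi and Weinberger \cite{SW}.
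\item A finite-state front end that is weakly universal and reaches the entropy for all dice needs $m-1$ such streams. If a closed class of its states has exactly $m-1$, their letter counts there are those of a tree, up to a bounded error (Theorem~\ref{thm:fs}).
\end{enumerate}

The main step turns universality into differential equations for a generating polynomial, which force the dependence between streams to be a partial order. Several tools are classical: Anscombe's argument for randomly indexed sums \cite{Anscombe}, the method of characteristics for the inviscid Burgers equation, and the comparison of weights along cycles from the coding theory of Markov chains \cite{PT}. Request networks are acyclic relatives of the abelian networks of \cite{BL}.

Section~\ref{sec:existing} reviews the existing schemes and defines the model. Section~\ref{sec:class} contains the classification, Section~\ref{sec:number} counts the coins, and Section~\ref{sec:concl} concludes.

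\section{Existing Schemes and the Model}\label{sec:existing}

Logarithms are to base $2$, $H$ denotes entropy, and $h$ is the binary entropy function. A \emph{die} is a probability vector $p=(p_1,\dots,p_m)$ with $m\ge2$ and all $p_i>0$.

\subsection{Binary Algorithms}

A random bit string is \emph{unbiased} if any two strings of equal length are equally likely. A \emph{binary algorithm} is a map $\Psi:\{\Hd,\Tl\}^*\to\{0,1\}^*$ whose output on any fixed number of tosses of any coin is unbiased. It is \emph{asymptotically optimal} if its expected output per toss tends to $h(q)$ for every bias $q$.

Let $a(w)$ and $b(w)$ count the H's and the T's in a word $w$. The words with given counts form a \emph{class}.

\begin{Lemma}[{\cite[Lemma 1]{ZB}, \cite[Lemma 4]{PaeTree}}]\label{lem:class}
A map $\Psi$ is a binary algorithm if and only if, in every class, any two strings of equal length have equally many preimages.
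\end{Lemma}

Consequently, for nonempty $w$,
\begin{equation}\label{eq:len}
|\Psi(w)|\le\log\binom{|w|}{a(w)}\le |w|\,h\Big(\frac{a(w)}{|w|}\Big).
\end{equation}
Von Neumann's algorithm maps the pair HT to $1$ and TH to $0$, and skips equal pairs. Elias's algorithm, over any alphabet, cuts the set of words with given letter counts into pieces whose sizes are distinct powers of two, and outputs the index of the input in its piece.

\subsection{Binarization Trees}

A \emph{binarization tree} is a full binary tree whose leaves are the $m$ faces. Each of its $m-1$ internal nodes has a stream. If $S$ and $S'$ are the sets of faces below the two children of a node, a roll in $S$ appends H to its stream and a roll in $S'$ appends T. With $p(S)=\sum_{i\in S}p_i$, the grouping rule for entropy gives
\begin{equation}\label{eq:leaf}
H(p)=\sum_{\text{nodes}}p(S\cup S')\,h\Big(\frac{p(S)}{p(S\cup S')}\Big).
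\end{equation}

\subsection{Front Ends}

A \emph{tuple} is a list $c=(c_1,\dots,c_r)$ of possibly empty words over $\{\Hd,\Tl\}$. Tuples are multiplied by concatenating each coordinate. The \emph{counts} of $c$ are $a_j=a(c_j)$ and $b_j=b(c_j)$, and $L_j=a_j+b_j$. If $\omega$ is a list of $r$ finite or infinite words, $c\prec\omega$ means that each $c_j$ is a prefix of $\omega_j$.

A \emph{block front end} of length $\ell$ assigns a tuple $c(\sigma)$ to each block $\sigma\in\{1,\dots,m\}^\ell$. From $n$ blocks it produces the streams
$$(X_1,\dots,X_r)=c(\sigma_1)\cdots c(\sigma_n).$$
It is \emph{universal at $p$} if, for the die $p$, the concatenation $\Psi_1(X_1)\cdots\Psi_r(X_r)$ is unbiased for all $n$ and all binary algorithms $\Psi_1,\dots,\Psi_r$. It is \emph{weakly universal at $p$} if this holds when $\Psi_1=\dots=\Psi_r$. The theorems of \cite{ZB,PaeTree} state that trees are weakly universal, and their proofs show that trees are universal.

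By (\ref{eq:len}), a stream that can receive only one of the two letters yields no bits. We delete such streams from block front ends. Let $P(\sigma)$ be the probability of a block, and let $\mu$ be the law of $c(\sigma)$. Taking expectations under $\mu$, put
$$A_j=E[a_j]>0,\quad B_j=E[b_j]>0,\quad \lambda_j=A_j+B_j,\quad q_j=A_j/\lambda_j,$$
and
$$Q(c)=\prod_j q_j^{a_j}(1-q_j)^{b_j}.$$
We call $q_j$ the \emph{bias} of stream $j$.

\subsection{Properties}

We first show that black-box correctness bounds the probabilities of prefixes. The statement is general enough to cover the finite-state front ends of Section~\ref{sec:number}.

\begin{Lemma}\label{lem:prefix}
For each large $n$, let $X=(X_1,\dots,X_r)$ be a random tuple such that $\Psi(X_1)\cdots\Psi(X_r)$ is unbiased for every binary algorithm $\Psi$. Let $I$ be a set of streams. Suppose that, uniformly on events $\mathcal E_n$,
$$a(X_j)/n\to A_j>0,\qquad b(X_j)/n\to B_j>0\qquad(j\in I),$$
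and that $\min(a(X_j),b(X_j))\le\sqrt n$ on $\mathcal E_n$ for $j\notin I$. Put $q_j=A_j/(A_j+B_j)$. Then for fixed words $c_j$,
$$\limsup_{n\to\infty}P[\mathcal E_n,\ c_j\text{ is a prefix of }X_j\text{ for all }j\in I]\le\prod_{j\in I}Q_j,$$
where $Q_j=q_j^{a(c_j)}(1-q_j)^{b(c_j)}$.
\end{Lemma}

\begin{IEEEproof}
Fix an integer $K$. For each large $n$ we define a binary algorithm $\Psi$. It outputs nothing on words with $\min(a,b)\le\sqrt n$. Every other class has more than $\sqrt n$ words. From such a class, discard fewer than $2^K$ words, those with the least values of $\sum_jP[X_j=w]$, so that a multiple of $2^K$ remain. Discarded words give no output. List the remaining words lexicographically, cut the list into $2^K$ equal intervals, and output the $K$-bit index of the interval. The probability that some stream is a discarded word is at most $r2^K/\sqrt n$.

Let $j\in I$. In the class of $X_j$, the words with prefix $c_j$ form a lexicographic interval. After division by the size of the class, its endpoints converge, uniformly on $\mathcal E_n$, to two numbers at distance $Q_j$. So for large $n$ the indices of these words lie in a fixed set of at most $2^KQ_j+3$ strings.

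On the event in the lemma, unless a stream is a discarded word, the whole output thus lies in a fixed set of at most $\prod_{j\in I}(2^KQ_j+3)$ strings of length $|I|K$. Each of them has probability at most $2^{-|I|K}$. Let $n\to\infty$ and then $K\to\infty$.
\end{IEEEproof}

Multiplying infinitely many independent samples of $\mu$ gives $r$ infinite streams $\omega_1,\dots,\omega_r$. We say that $\mu$ is \emph{decoupled} if they are independent and $\omega_j$ is i.i.d.\ with bias $q_j$.

\begin{Lemma}\label{lem:dec}
If a block front end is weakly universal at $p$, then $\mu$ is decoupled. Every finitely supported decoupled law satisfies
\begin{equation}\label{eq:renewal}
\sum_{c\prec\omega}\frac{\mu(c)}{Q(c)}=1
\end{equation}
for every list $\omega$ of infinite words and, with $M_j=(1-q_j)a_j-q_jb_j$,
\begin{equation}\label{eq:cov}
E[M_iM_j]=\delta_{ij}\,\lambda_jq_j(1-q_j).
\end{equation}
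\end{Lemma}

\begin{IEEEproof}
The law of large numbers and Lemma~\ref{lem:prefix} give $P[c\prec\omega]\le Q(c)$. Both sides sum to $1$ over the tuples with given lengths, so they are equal and $\mu$ is decoupled.

Let $w$ be a tuple whose coordinates are longer than all those in the support of $\mu$. Conditioning on the first sample gives $Q(w)=\sum_{c\prec w}\mu(c)Q(w)/Q(c)$, which is (\ref{eq:renewal}).

Let $Z_j(N)$ be the number of H's among the first $N$ letters of $\omega_j$, minus $q_jN$. The sum of $M_j$ over the first $n$ samples is $Z_j(N_j)$, where $N_j/n\to\lambda_j$ in probability. By Kolmogorov's maximal inequality,
$$\big(Z_j(N_j)-Z_j(\lfloor n\lambda_j\rfloor)\big)/\sqrt n\to0$$
in probability. Hence the vector $(Z_j(N_j)/\sqrt n)_j$ has a centered normal limit with independent coordinates of variances $\lambda_jq_j(1-q_j)$. The central limit theorem for the $n$ samples gives the same limit the covariances $E[M_iM_j]$. This proves (\ref{eq:cov}).
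\end{IEEEproof}

\section{Classification of Block Front Ends}\label{sec:class}

\subsection{An Example}

Take blocks of four coin tosses. Send the first toss to stream $1$ and the second to stream $2$. We compare two ways of placing the other two.

In the first, the third toss goes to stream $3$ if the first toss is H, and to stream $4$ otherwise. The fourth toss is placed by the same rule according to the second toss. Streams $3$ and $4$ now have two parents each. We will see that this front end is universal.

In the second, the third toss goes to stream $2$ if the first toss is H, and the fourth goes to stream $1$ if the second is H. Tosses not yet placed go to stream $3$. No entropy is lost, and each stream is i.i.d.\ given its length, so each stream alone yields unbiased bits. Now apply von Neumann's algorithm to the streams of one block. Two bits can appear only if streams $1$ and $2$ both have length two, and then both begin with H. So the output $11$ is possible and $00$ is not.

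In the second front end, streams $1$ and $2$ control each other's lengths. The classification shows that no choice of block length or code can make such feedback universal.

\subsection{Cascades}

Consider finite real linear combinations of tuples, with the product extended bilinearly. Let $\Hd_j$ and $\Tl_j$ be the tuples that consist of one letter in stream $j$. Letters of different streams commute, while $\Hd_j\Tl_j\ne\Tl_j\Hd_j$. We identify $\mu$ with $\sum_c\mu(c)c$, so that $\mu^n$ is the law of the streams after $n$ blocks.

Choose nonzero polynomials $f_j,g_j\in\mathbb R[t_{j+1},\dots,t_r]$, where $f_r$ and $g_r$ are constants. For $j=r,\dots,1$ define
\begin{equation}\label{eq:u}
u_j=\Hd_j\,f_j(u_{j+1},\dots,u_r)+\Tl_j\,g_j(u_{j+1},\dots,u_r).
\end{equation}
By downward induction the $u_j$ commute with one another, so this is well defined. We call $\mu$ a \emph{cascade} if, after renumbering the streams,
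$$\mu=G(u_1,\dots,u_r)$$
for some such choice and some real polynomial $G$. The first example above, for a coin of bias $q$, is the cascade $\mu=u_1u_2$ with
$$u_j=q\Hd_ju_3+(1-q)\Tl_ju_4\quad(j=1,2),\qquad u_j=q\Hd_j+(1-q)\Tl_j\quad(j=3,4).$$

\begin{Theorem}\label{thm:main}
For a block front end and a die $p$, the following are equivalent.
\begin{enumerate}
\item[(a)] The front end is universal at $p$.
\item[(b)] For every $n$, the probability $\mu^n(c)$ depends only on the counts of $c$.
\item[(c)] $\mu$ is a cascade.
\end{enumerate}
\end{Theorem}

We prove the theorem in the next subsection. First we record an expansion. If $R=\sum_Lt_j^LR_L$ with $R_L\in\mathbb R[t_{j+1},\dots,t_r]$, then
\begin{equation}\label{eq:expand}
R(u)=\sum_{w}w^{(j)}\cdot\big(f_j^{a(w)}g_j^{b(w)}R_{|w|}\big)(u),
\end{equation}
where $w^{(j)}$ is the word $w$ placed in stream $j$. It gives the order of a cascade a probabilistic meaning.

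\begin{Lemma}\label{lem:order}
In a cascade, after any number of blocks, $X_j$ is i.i.d.\ with bias $q_j$ given $X_1,\dots,X_{j-1}$ and $|X_j|$.
\end{Lemma}

\begin{IEEEproof}
By (\ref{eq:expand}), the coefficient in $\mu^n=G^n(u)$ of given words in streams $1,\dots,j-1$ is a polynomial in $u_j,\dots,u_r$. Summing out the streams after $j$ means replacing their letters by $1$. This turns $u_{j+1},\dots,u_r$ into constants, and $u_j$ into $\alpha\Hd_j+\beta\Tl_j$ for some constants $\alpha,\beta$. So the conditional probability of $X_j=w$ is proportional to $\alpha^{a(w)}\beta^{b(w)}$. Both letters occur and probabilities are nonnegative, so $\alpha\beta>0$. Taking expectations identifies $\alpha/(\alpha+\beta)$ with $q_j$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

In commuting variables $\theta=(x_1,y_1,\dots,x_r,y_r)$, define
$$F(\theta)=\sum_c\mu(c)\prod_jx_j^{a_j}y_j^{b_j},\qquad
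\rho_j=\frac{\partial F/\partial x_j}{\partial F/\partial y_j},\qquad
D_j=\frac{\partial}{\partial x_j}-\rho_j\frac{\partial}{\partial y_j}.$$
All first derivatives of $F$ are positive for $\theta>0$, and $D_jF=0$ by definition.

\begin{Lemma}\label{lem:pde}
If the front end is universal at $p$, then $D_j\rho_i=0$ for all $i$ and $j$.
\end{Lemma}

\begin{IEEEproof}
Call a tuple \emph{mixed} if each coordinate contains both letters. We claim that $\mu^n(c)=\mu^n(c')$ for mixed tuples with equal counts. It is enough to treat tuples that differ only in coordinate $j$. Put $d_j=c_j'$, and for $i\ne j$ choose any $d_i\ne c_i$ in the class of $c_i$. Let $\Psi_i$ map $c_i$ to $0$, $d_i$ to $1$, and all other words to the empty string. These are binary algorithms by Lemma~\ref{lem:class}. The events $X=c$ and $X=c'$ are exactly the events that the output equals two particular strings of length $r$. This proves the claim.

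For $\theta>0$ consider the tilted law
$$\mu_\theta(c)=\frac{\mu(c)\prod_jx_j^{a_j}y_j^{b_j}}{F(\theta)}.$$
Its biases are
\begin{equation}\label{eq:qtheta}
q_j(\theta)=\frac{x_j\rho_j}{x_j\rho_j+y_j}.
\end{equation}
The law $\mu_\theta^n$ is $\mu^n$ times a function of the counts. Condition it on the tuple being mixed, an event whose probability tends to $1$. Then, given the counts, the streams are independent and uniform on their classes, so Lemma~\ref{lem:class} makes the output of any binary algorithms unbiased. Lemma~\ref{lem:prefix} applies to these conditioned laws. As in the proof of Lemma~\ref{lem:dec}, we conclude that
\begin{equation}\label{eq:alltilts}
\mu_\theta\text{ is decoupled for every }\theta>0.
\end{equation}

Fix $\theta$, and let $q_j,\lambda_j,M_j$ refer to $\mu_\theta$. Let $v_j$ be the vector with entry $(1-q_j)x_j$ in coordinate $x_j$, entry $-q_jy_j$ in coordinate $y_j$, and zeros elsewhere. By (\ref{eq:qtheta}), it is a positive multiple of the direction of $D_j$ at $\theta$. We have
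$$\frac{F(\theta+\sum_js_jv_j)}{F(\theta)}=E_\theta\prod_j\big(1+(1-q_j)s_j\big)^{a_j}(1-q_js_j)^{b_j}.$$
Its second derivative in $s_i$ and $s_j$ at $s=0$ is
$$E_\theta[M_iM_j]-\delta_{ij}E_\theta\big[(1-q_j)^2a_j+q_j^2b_j\big]
=E_\theta[M_iM_j]-\delta_{ij}\lambda_jq_j(1-q_j),$$
which is zero by (\ref{eq:cov}). So the Hessian of $F$ vanishes on the directions of $D_i$ and $D_j$, that is,
$$D_j\frac{\partial F}{\partial x_i}-\rho_i\,D_j\frac{\partial F}{\partial y_i}=0.$$
Applying $D_j$ to $\partial F/\partial x_i=\rho_i\,\partial F/\partial y_i$ now gives $(D_j\rho_i)\,\partial F/\partial y_i=0$.
\end{IEEEproof}

\begin{Lemma}\label{lem:acyclic}
If $D_j\rho_i=0$ for all $i,j$, the streams can be numbered so that $\rho_i$ involves only the variables $x_j,y_j$ with $j>i$.
\end{Lemma}

\begin{IEEEproof}
Let $J_{ij}=\partial\rho_i/\partial y_j$, and write $i\to j$ if this rational function is not identically zero. Since $\partial\rho_i/\partial x_j=\rho_jJ_{ij}$, the function $\rho_i$ involves the variables of stream $j$ exactly when $i\to j$. We show that $\to$ is a strict partial order.

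Fix positive values of all variables except $x_j,y_j$. Since $D_j\rho_j=0$, the integral curves of $D_j$ in the positive quadrant are line segments of slope $-\rho_j$. The polynomial $F$ is constant on each segment, hence on the whole line containing it. As $\partial F/\partial y_j>0$, the lines through two points $(x,y)$ and $(x,y')$ with $y\ne y'$ carry different values of $F$. They cannot meet, so they are parallel. Thus $J_{jj}=0$, and $\to$ is irreflexive.

Differentiating $D_k\rho_i=0$ with respect to $y_j$ gives
$$D_kJ_{ij}=J_{ik}J_{kj}.$$
If $i\to k$ and $k\to j$, the right side is nonzero, so $i\to j$. Thus $\to$ is transitive. Any linear extension gives the numbering.
\end{IEEEproof}

\begin{Lemma}\label{lem:factor}
Under the assumption and with the numbering of Lemma~\ref{lem:acyclic}, there are nonzero $f_j,g_j\in\mathbb R[t_{j+1},\dots,t_r]$ and a polynomial $G$ such that the polynomials
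$$U_j=x_jf_j(U_{j+1},\dots,U_r)+y_jg_j(U_{j+1},\dots,U_r)$$
are algebraically independent, $\rho_j=f_j(U)/g_j(U)$, and $F=G(U)$.
\end{Lemma}

\begin{IEEEproof}
Write $\rho_j=\hat f_j/\hat g_j$ with coprime polynomials in the variables of the streams after $j$, and put $U_j=x_j\hat f_j+y_j\hat g_j$. The matrix $(\partial U_i/\partial y_j)$ is triangular with nonzero diagonal, so the $U_j$ are algebraically independent.

We prove the following by downward induction on $j$: a polynomial $R$ in the variables of streams $j,\dots,r$ that is annihilated by $D_j,\dots,D_r$ is a polynomial in $U_j,\dots,U_r$. The case $j=r+1$ is trivial.

For $i>j$, the derivation $\hat D_i=\hat g_iD_i$ maps polynomials to polynomials and lowers the degree in $(x_i,y_i)$. From $\hat D_i\rho_j=0$ we get $\hat g_j\hat D_i\hat f_j=\hat f_j\hat D_i\hat g_j$. By coprimality $\hat f_j$ divides $\hat D_i\hat f_j$, which is therefore zero by its degree. Likewise $\hat D_i\hat g_j=0$. Thus $D_iU_j=0$, and by induction $\hat f_j=f_j(U)$ and $\hat g_j=g_j(U)$ with $f_j,g_j\in\mathbb R[t_{j+1},\dots,t_r]$.

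Since $\rho_j$ does not involve $x_j,y_j$, the homogeneous part of $R$ of degree $L$ in these two variables is annihilated by $D_j$. It therefore equals $R_LU_j^L$, with $R_L$ a rational function of the later variables. Both $R_L\hat f_j^L$ and $R_L\hat g_j^L$ are polynomials, so $R_L$ is a polynomial. For $i>j$ we have $0=D_iR=\sum_L(D_iR_L)U_j^L$, so every $D_iR_L$ is zero. The induction hypothesis applies to each $R_L$, which completes the step. Finally, take $j=1$ and $R=F$.
\end{IEEEproof}

The polynomial $F$ forgets the order of the letters. To recover it, fix any polynomials $f_j,g_j$ as in (\ref{eq:u}). For a list $\omega$ of infinite words, let $\Phi_\omega$ be the linear map into $\mathbb R(t_1,\dots,t_r)$ given on tuples by
$$\Phi_\omega(c)=\begin{cases}\prod_jt_j^{L_j}f_j^{-a_j}g_j^{-b_j}&\text{if }c\prec\omega,\\0&\text{otherwise.}\end{cases}$$

\begin{Lemma}\label{lem:eval}
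\emph{(i)} $\Phi_\omega(R(u))=R(t)$ for every polynomial $R$ and every $\omega$. \emph{(ii)} If a linear combination $\eta$ of tuples has $\Phi_\omega(\eta)=0$ for all $\omega$, then $\eta=0$.
\end{Lemma}

\begin{IEEEproof}
(i) We use downward induction on $j$ for $R\in\mathbb R[t_j,\dots,t_r]$. In (\ref{eq:expand}), exactly one word $w$ of each length $L$ is a prefix of $\omega_j$. Its term contributes $t_j^Lf_j^{-a(w)}g_j^{-b(w)}\cdot f_j^{a(w)}g_j^{b(w)}R_L=t_j^LR_L$.

(ii) It suffices to show that, for fixed $\omega$, the functions $\Phi_\omega(c)$ with $c\prec\omega$ are linearly independent. No $f_j$ or $g_j$ involves $t_1$, so a linear relation splits according to $L_1$. Within each part $c_1$ is fixed, and its factor can be cancelled. What remains involves $t_2$ only through $t_2^{L_2}$, so it splits according to $L_2$. After $r$ steps each part contains a single tuple.
\end{IEEEproof}

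We can now assemble the proof.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(c)$\Rightarrow$(b). By (\ref{eq:expand}) and downward induction, the coefficient of a tuple in any polynomial in the $u_j$ depends only on its counts. Apply this to $\mu^n=G^n(u)$.

(b)$\Rightarrow$(a). Given the counts, the streams are independent and uniform on their classes. Given also the lengths of the $r$ outputs, the outputs are independent and uniform by Lemma~\ref{lem:class}. So their concatenation is unbiased.

(a)$\Rightarrow$(c). Take $f_j,g_j,G$ from Lemmas~\ref{lem:pde}--\ref{lem:factor}. At any $\theta>0$ where no $f_j(U)$ or $g_j(U)$ vanishes, (\ref{eq:qtheta}) gives
$$\frac{x_j}{q_j(\theta)}=\frac{U_j}{f_j(U)},\qquad\frac{y_j}{1-q_j(\theta)}=\frac{U_j}{g_j(U)}.$$
By (\ref{eq:alltilts}), identity (\ref{eq:renewal}) holds for $\mu_\theta$. Multiplied by $F(\theta)$, it reads
$$\sum_{c\prec\omega}\mu(c)\prod_jU_j^{L_j}f_j(U)^{-a_j}g_j(U)^{-b_j}=G(U).$$
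The $U_j$ are algebraically independent, so $\Phi_\omega(\mu)=G(t)$ for every $\omega$. By Lemma~\ref{lem:eval}, $\mu=G(u)$.
\end{IEEEproof}

\subsection{Optimality}

Suppose that a front end is universal at $p$ and that the binary algorithms are asymptotically optimal. By Lemma~\ref{lem:order}, the expected output per block tends to $\sum_j\lambda_jh(q_j)$. By (\ref{eq:len}), no choice of algorithms does better. The \emph{loss} per block is thus
\begin{equation}\label{eq:loss}
\Delta(p)=\ell H(p)-\sum_j\lambda_jh(q_j)=E\log\frac{Q(c(\sigma))}{P(\sigma)}.
\end{equation}
We call the front end \emph{lossless at $p$} if $\Delta(p)=0$.

A \emph{request network} on the nodes $1,\dots,r$ consists of nonnegative integers $\nu_j$ and, for $i<j$, nonnegative integers $\alpha_{ij},\beta_{ij}$. Node $j$ starts with $\nu_j$ requests and answers each request by writing one letter. Each H at node $i$ sends $\alpha_{ij}$ new requests to node $j$, and each T sends $\beta_{ij}$. The \emph{outcomes} of the network are the finitely many tuples with
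$$L_j=\nu_j+\sum_{i<j}(\alpha_{ij}a_i+\beta_{ij}b_i)\qquad\text{for all }j.$$
Every binarization tree is a request network, and so is our first example.

\begin{Theorem}\label{thm:net}
A block front end is universal and lossless at $p$ if and only if, after renumbering the streams, $\sigma\mapsto c(\sigma)$ is a bijection onto the outcomes of a request network and there are $q_j\in(0,1)$ with
$$P(\sigma)=\prod_jq_j^{a(c_j(\sigma))}(1-q_j)^{b(c_j(\sigma))}\qquad\text{for all }\sigma.$$
\end{Theorem}

\begin{IEEEproof}
Given the network, take
$$G=\prod_jt_j^{\nu_j},\qquad f_i=q_i\prod_{j>i}t_j^{\alpha_{ij}},\qquad g_i=(1-q_i)\prod_{j>i}t_j^{\beta_{ij}}.$$
Then $\mu=G(u)$ by (\ref{eq:expand}), so the front end is universal. Replacing all letters by $1$ sends each $u_j$ to $1$, so the proof of Lemma~\ref{lem:order} shows that the $q_j$ are the biases. Hence $\Delta(p)=0$ by (\ref{eq:loss}).

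Conversely, assume universality and $\Delta(p)=0$. Identity (\ref{eq:renewal}) says that
$$\sum_{\sigma:\,c(\sigma)\prec\omega}\frac{P(\sigma)}{Q(c(\sigma))}=1.$$
So $P(\sigma)\le Q(c(\sigma))$ for all $\sigma$, and (\ref{eq:loss}) forces equality. Thus every $\omega$ has exactly one block with $c(\sigma)\prec\omega$. In particular, $c$ is injective.

Write $\mu=G(u)$. By Lemma~\ref{lem:eval}(i), if $R$ is a nonzero polynomial, every $\omega$ has at least one prefix in the support of $R(u)$. Call $R$ \emph{thin} if there is always exactly one. We have shown that $G$ is thin. If $R\in\mathbb R[t_j,\dots,t_r]$ is thin, then (\ref{eq:expand}) shows that only one $R_L$ is nonzero, and that $f_j^ag_j^bR_L$ is thin whenever $a+b=L$. Divisors of monomials are monomials, so by downward induction every thin polynomial is a monomial.

For a given $j$, choose $c$ in the support of $\mu$ with $L=|c_j|\ge1$. Extracting the coefficients of $c_1,\dots,c_{j-1}$ in turn leaves a thin $R$ with $R_L\ne0$. Then $f_j^LR_L$ and $g_j^LR_L$ are monomials, and hence so are $f_j$ and $g_j$. The exponents of $G$, the $f_j$ and the $g_j$ define a request network. By (\ref{eq:expand}), its outcomes are the support of $\mu$.
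\end{IEEEproof}

\subsection{Single Rolls}

When $\ell=1$ and the die is arbitrary, identity (\ref{eq:cov}) alone determines the front end. We state the argument for real counts, which we will need again.

\begin{Lemma}\label{lem:tree}
For $1\le j\le r$, let $a_j,b_j$ be nonnegative functions on the faces, none of them identically zero. Put $A_j=\sum_ip_ia_j(i)$ and $B_j=\sum_ip_ib_j(i)$, and define $\lambda_j,q_j,M_j$ as before. Suppose that (\ref{eq:cov}) holds for one roll of every die. Then there are a binarization tree and $r$ distinct internal nodes of it such that $a_j$ and $b_j$ are the indicators of the faces below the two children of the $j$th node.
\end{Lemma}

\begin{IEEEproof}
After clearing denominators, (\ref{eq:cov}) becomes the homogeneous polynomial identity
\begin{equation}\label{eq:orth}
\sum_ip_i\big(B_ja_j(i)-A_jb_j(i)\big)\big(B_ka_k(i)-A_kb_k(i)\big)=\delta_{jk}A_jB_j(A_j+B_j).
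\end{equation}
Take $k=j$ and drop the index. At the $i$th unit vector the left side is zero, so $a(i)b(i)=0$. Thus $A$ and $B$ are nonzero linear forms in disjoint sets of variables, and (\ref{eq:orth}) reads
$$B^2\Big(\sum_ip_ia(i)^2-A\Big)=A^2\Big(B-\sum_ip_ib(i)^2\Big).$$
The first bracket is linear and divisible by $A^2$, so both brackets vanish. Hence $a$ and $b$ are the indicators of disjoint nonempty sets.

Let $(S,S')$ and $(V,V')$ be these pairs of sets for two different indices. Now (\ref{eq:orth}) reads
\begin{align*}
&p(S')p(V')\,p(S\cap V)+p(S)p(V)\,p(S'\cap V')\\
&\qquad=p(S')p(V)\,p(S\cap V')+p(S)p(V')\,p(S'\cap V).
\end{align*}
Suppose that $S\cup S'$ meets $V\cup V'$. By symmetry we may take $i\in S\cap V$. Only the second term can be quadratic in $p_i$, so $S'\cap V'=\emptyset$. For the same reason, one of $S\cap V'$ and $S'\cap V$ is empty. Exchanging the two pairs if necessary, assume $S'\cap V=\emptyset$. Then $p(V')p(S\cap V)=p(V)p(S\cap V')$, and unique factorization gives $V\cup V'\subseteq S$.

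So, for any two pairs, either their unions are disjoint or one union lies in a single set of the other pair. All the sets $S$, $S'$ and $S\cup S'$, together with the singletons and the set of all faces, therefore form a rooted tree under inclusion. The unions are distinct nodes, and $S\cup S'$ has exactly the children $S$ and $S'$. Refine the other nodes to make the tree binary.
\end{IEEEproof}

\begin{Theorem}\label{thm:single}
A block front end of length $1$ is weakly universal for all dice if and only if its streams are those of distinct internal nodes of a binarization tree. It is then universal, and it is lossless if and only if all $m-1$ nodes are used.
\end{Theorem}

\begin{IEEEproof}
Necessity follows from Lemmas~\ref{lem:dec} and \ref{lem:tree}. The converse is known \cite{PaeTree}. It also follows from Theorem~\ref{thm:net}, since omitting a stream amounts to giving it the algorithm that outputs nothing. The last claim follows from (\ref{eq:leaf}), in which every term is positive.
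\end{IEEEproof}

\section{The Number of Biased Coins}\label{sec:number}

\subsection{Motivation}

A tree hands $m-1$ coins of unknown bias to the binary algorithm. A front end with long blocks or with memory can do part of the extraction itself, so it might manage with fewer. Call a stream \emph{loaded} if its bias $q_j(p)$ is not a constant function of the die. We count only the loaded streams, and allow any number of streams of constant bias, such as streams of fair bits.

\subsection{The Loss with $k$ Loaded Streams}

\begin{Theorem}\label{thm:loss}
Let $0\le k\le m-1$ and $\ell\ge2$. Every block front end of length $\ell$ that is universal for all dice and has at most $k$ loaded streams satisfies, for every die $p$,
$$\Delta(p)\ge\frac{m-1-k}{2}\log\ell-O(1).$$
For each $\ell$ there is such a front end with $\Delta(p)\le\frac{m-1-k}{2}\log\ell+O(1)$ for every $p$. The implied constants depend only on $m$ and $p$.
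\end{Theorem}

\begin{IEEEproof}
We use two standard facts. An integer random variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$ \cite{CT}. The vector $\tau$ of face counts in $\ell$ rolls of an $m$-sided die has $H(\tau)=\frac{m-1}2\log\ell+O(1)$. The second fact follows from the first and from Stirling's formula, which bounds every value of the law of $\tau$ by $O(\ell^{-(m-1)/2})$.

\emph{Lower bound.} Let $X_1,\dots,X_r$ be the streams of one block, and let $X_{<j}=(X_1,\dots,X_{j-1})$. For each $p$, Theorem~\ref{thm:main} and Lemma~\ref{lem:order} give an order of the streams in which
\begin{equation}\label{eq:cond}
P[X_{<j}=v,\,X_j=w]=q_j^{a(w)}(1-q_j)^{b(w)}\,P[X_{<j}=v,\,L_j=|w|]
\end{equation}
for all $j,v,w$. There are finitely many orders, so one of them works on a set of dice of positive measure. Both sides of (\ref{eq:cond}) are rational in $p$, so this order works for all dice. By the chain rule,
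\begin{equation}\label{eq:chain}
\ell H(p)\ge H(\tau)+\sum_jH(X_j\mid\tau,X_{<j},L_j).
\end{equation}

The monomials of degree $\ell$ in $p$ are linearly independent. Hence a linear relation with constant coefficients between probabilities of events, if it holds for all $p$, also holds conditionally on $\tau$. If stream $j$ is not loaded, (\ref{eq:cond}) is such a relation. Its term in (\ref{eq:chain}) then equals $\lambda_jh(q_j)$.

If stream $j$ is loaded, we use only the fact that the left side of (\ref{eq:cond}) is the same for all $w$ in a class. So $X_j$ is uniform on its class given $\tau$, $X_{<j}$ and its counts. Its term in (\ref{eq:chain}) is therefore at least
$$E\log\binom{L_j}{a_j}=H(X_j\mid L_j)-H(a_j\mid L_j)=\lambda_jh(q_j)-H(a_j\mid L_j).$$
Given $L_j$, the count $a_j$ is binomial. Its mean conditional variance is
$$\lambda_jq_j(1-q_j)\le\lambda_jh(q_j)=H(X_j\mid L_j)\le\ell\log m.$$
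By Jensen's inequality, $H(a_j\mid L_j)\le\frac12\log\ell+O(1)$. Substituting in (\ref{eq:chain}) gives $\Delta(p)\ge H(\tau)-\frac k2\log\ell-O(1)$, as required.

\emph{Upper bound.} For $k=m-1$, apply a tree to every roll. Otherwise, merge the faces $1,\dots,k+1$ into one, which gives a die $p'$ with $m-k$ faces. Apply Elias's algorithm to the merged block, and write its $L$ output bits, as letters, to stream $0$. Send the $N$ rolls that show one of the faces $1,\dots,k+1$ through a binarization tree on those faces. This tree has $k$ streams.

Let $u$ be the law of the tuple that the tree produces from one such roll, with $u=1$ if $k=0$. Given $L$ and $N$, the Elias output is uniform, and the $N$ rolls are i.i.d.\ and independent of it. Hence
$$\mu=\sum_{s,s'}P[L=s,N=s']\Big(\frac{\Hd_0+\Tl_0}{2}\Big)^{s}u^{s'}.$$
This is a cascade, so the front end is universal. Stream $0$ is not loaded.

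By (\ref{eq:leaf}) and the grouping rule, $\Delta(p)=\ell H(p')-E[L]$. Let $\tau'$ be the vector of face counts of the merged block. Given $\tau'$ and $L$, that block is uniform on $2^L$ values. Therefore
$$\Delta(p)=H(\tau')+H(L\mid\tau').$$
The first term is $\frac{m-1-k}2\log\ell+O(1)$. The second is bounded, because the $i$th largest piece in Elias's algorithm has relative size at most $2^{1-i}$.
\end{IEEEproof}

\subsection{Optimality of Trees among Finite-State Front Ends}

A \emph{finite-state front end} is a deterministic finite automaton that reads the rolls. Each transition appends a tuple to the streams. After the last roll, one more tuple may be appended, depending on the state. Weak universality is defined as before, for every number $n$ of rolls. The front end \emph{reaches the entropy} if, for some binary algorithms, the expected output per roll tends to $H(p)$ for every die.

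A \emph{closed class} is a strongly connected set $\mathcal C$ of states that is reachable from the initial state and that no transition leaves. A stream is \emph{active} in $\mathcal C$ if each of the two letters is written to it by some transition of $\mathcal C$. For an active stream, let $A_j$ and $B_j$ be the stationary numbers of H's and T's per roll in $\mathcal C$. They are positive rational functions of $p$. We define $\lambda_j$, $q_j$, $Q$ and loaded streams from them as before, using the active streams only.

\begin{Theorem}\label{thm:fs}
Suppose that a finite-state front end is weakly universal for all dice and reaches the entropy. Then every closed class $\mathcal C$ has at least $m-1$ loaded streams. If it has exactly $m-1$, then it has no other active stream, and the loaded streams correspond to the nodes of a binarization tree in the following sense. On every input read within $\mathcal C$, the counts of H's and T's written to each of them differ from those of its node by at most a constant.
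\end{Theorem}

\begin{IEEEproof}
For a walk $z$ in the automaton, let $P(z)$ be the probability of its rolls and let $c(z)$ be the tuple it writes. Let $z$ be a closed walk in $\mathcal C$, and let $z_0$ lead from the initial state to the start of $z$. Fix $s\ge1$. Let $\mathcal E_n$ be the event that the input begins with the rolls of $z_0z^s$ and that the counts of the active streams, divided by $n$, are within $\epsilon_n$ of $A_j,B_j$. By the ergodic theorem for finite Markov chains, we can choose $\epsilon_n\to0$ so that $P[\mathcal E_n]\to P(z_0)P(z)^s$. On this event, each inactive stream contains boundedly many copies of one of the letters. Lemma~\ref{lem:prefix} gives $P(z_0)P(z)^s\le Q(c(z))^s$. Letting $s\to\infty$,
\begin{equation}\label{eq:cycle}
P(z)\le Q(c(z)).
\end{equation}

The stationary frequencies of the transitions of $\mathcal C$ form a strictly positive circulation. It is therefore a combination of all the simple cycles $z$ of $\mathcal C$ with weights $\kappa_z>0$. With $R_{\mathcal C}=\sum_j\lambda_jh(q_j)$, we obtain
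$$H(p)-R_{\mathcal C}=\sum_z\kappa_z\log\frac{Q(c(z))}{P(z)}\ge0.$$
By (\ref{eq:len}), the limiting output per roll is at most the average of the $R_{\mathcal C}$, weighted by the positive probabilities of entering the closed classes. As the entropy is reached, $R_{\mathcal C}=H(p)$ for every class. So (\ref{eq:cycle}) is an equality for every die and every simple cycle, and hence for every closed walk in $\mathcal C$.

Reading the face $i$ repeatedly within $\mathcal C$ leads into a cycle $z_i$. Let $a_j(i)$ and $b_j(i)$ be the counts of $c(z_i)$ divided by the length of $z_i$. Equality in (\ref{eq:cycle}) gives
\begin{equation}\label{eq:logp}
\log p_i=\sum_j\big(a_j(i)\log q_j+b_j(i)\log(1-q_j)\big).
\end{equation}
Take differentials on the simplex of dice. With $M_j(i)=(1-q_j)a_j(i)-q_jb_j(i)$,
\begin{equation}\label{eq:dp}
dp_i=p_i\sum_{j\text{ loaded}}\frac{M_j(i)}{q_j(1-q_j)}\,dq_j.
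\end{equation}
The $dp_i$ span a space of dimension $m-1$, so there are at least $m-1$ loaded streams.

Suppose that there are exactly $m-1$. Their differentials $dq_j$ then form a basis at every $p$, and their biases are local coordinates. So the functions $\log q_j$ and $\log(1-q_j)$ for loaded $j$, together with the constant $1$, are linearly independent. Let a closed walk $z$ contain $n_i$ rolls of face $i$. Comparing the equality in (\ref{eq:cycle}) with (\ref{eq:logp}), we get for every loaded $j$
\begin{equation}\label{eq:counts}
a(c_j(z))=\sum_in_ia_j(i),\qquad b(c_j(z))=\sum_in_ib_j(i).
\end{equation}
Summing with the weights $\kappa_z$ gives $A_j=\sum_ip_ia_j(i)$ and $B_j=\sum_ip_ib_j(i)$. Differentiating $q_k=A_k/(A_k+B_k)$ and using (\ref{eq:dp}), we find for loaded $k$ that
$$\lambda_k\,dq_k=\sum_iM_k(i)\,dp_i=\sum_{j\text{ loaded}}\frac{\sum_ip_iM_k(i)M_j(i)}{q_j(1-q_j)}\,dq_j.$$
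Comparing coefficients yields (\ref{eq:cov}). By Lemma~\ref{lem:tree}, the $m-1$ pairs $(a_j,b_j)$ describe all the nodes of a binarization tree.

By (\ref{eq:counts}), the counts agree with those of the tree on closed walks. Any walk decomposes into cycles and a path of bounded length, which gives the bounded error. Finally, by (\ref{eq:leaf}) the loaded streams already contribute $H(p)$ to $R_{\mathcal C}$. Another active stream would make $R_{\mathcal C}>H(p)$, so there is none.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We have determined which memoryless block maps allow arbitrary binary algorithms, one per stream, to be applied to a loaded die. The acyclic structure of the Zhou--Bruck scheme is forced. Its tree shape is forced for single rolls of an arbitrary die, while for longer blocks the lossless maps are the acyclic request networks. We have also shown that the $m-1$ biased coins of a tree cannot be reduced with finite memory, and that in a universal block scheme each missing coin costs $\frac12\log\ell+O(1)$ bits per block.

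Two questions remain. Theorems~\ref{thm:main}, \ref{thm:net} and \ref{thm:loss} let different streams use different algorithms. We do not know whether weak universality implies universality for $\ell\ge2$, as it does in Theorem~\ref{thm:single}. We also have not classified the finite-state front ends with more than $m-1$ loaded streams. The algorithms for Markov chains in \cite{ZBMarkov} use streams that control one another cyclically and withhold their last letters, so such a classification should be expected to allow cycles.

\begin{thebibliography}{99}

\bibitem{vN} J. von Neumann, ``Various techniques used in connection with random digits,'' \emph{Nat. Bur. Standards Appl. Math. Ser.}, vol. 12, pp. 36--38, 1951.

\bibitem{Elias} P. Elias, ``The efficient construction of an unbiased random sequence,'' \emph{Ann. Math. Statist.}, vol. 43, pp. 865--870, 1972.

\bibitem{Peres} Y. Peres, ``Iterating von Neumann's procedure for extracting random bits,'' \emph{Ann. Statist.}, vol. 20, pp. 590--597, 1992.

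\bibitem{Juels} A. Juels, M. Jakobsson, E. Shriver, and B. K. Hillyer, ``How to turn loaded dice into fair coins,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 3, 2000.

\bibitem{PaeDice} S. Pae, ``A generalization of Peres's algorithm for generating random bits from loaded dice,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, no. 2, 2015.

\bibitem{ZB} H. Zhou and J. Bruck, ``A universal scheme for transforming binary algorithms to generate random bits from loaded dice,'' arXiv:1209.0726, 2012.

\bibitem{PaeTree} S. Pae, ``Binarization trees and random number generation,'' arXiv:1602.06058.

\bibitem{PaeRec} S. Pae, ``Peres-style recursive algorithms,'' arXiv:1805.04610, 2018.

\bibitem{Garivier} A. Garivier, ``The exhaustive Peres transform: Extraction and universal coding,'' arXiv:2610.26396, 2026.

\bibitem{SW} G. Seroussi and M. J. Weinberger, ``Optimal algorithms for universal random number generation from finite memory sources,'' arXiv:1412.2192, 2014.

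\bibitem{Anscombe} F. J. Anscombe, ``Large-sample theory of sequential estimation,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 48, pp. 600--607, 1952.

\bibitem{PT} W. Parry and S. Tuncel, \emph{Classification Problems in Ergodic Theory}. Cambridge Univ. Press, 1982.

\bibitem{BL} B. Bond and L. Levine, ``Abelian networks I. Foundations and examples,'' \emph{SIAM J. Discrete Math.}, vol. 30, no. 2, 2016.

\bibitem{CT} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}. Wiley, 1991.

\bibitem{ZBMarkov} H. Zhou and J. Bruck, ``Efficient generation of random bits from finite state Markov chains,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 4, 2012.

\end{thebibliography}

\end{document}
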